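# Sliced Partial Transport on the Sphere Is Blind Below Scale $\varepsilon^{2/(d-1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Slicing makes partial optimal transport on the sphere cheap, because each great circle yields a problem that is solved for all transported masses in $O(N\log N)$ time. Each slice, however, decides for itself which mass to leave unmatched, and it was open what a vanishing sliced cost says about the original measures. We construct probability measures on $\mathbb S^{d-1}$, $d\ge3$, with disjoint supports and at Wasserstein distance $\varepsilon^{2/(d-1)+o(1)}$, whose projections onto *every* great circle share mass $1-\varepsilon$. A matching upper bound shows that the exponent is optimal. Without slicing the distance would be at most $\pi\varepsilon$, so slicing costs at most a factor $O(\sqrt{\log(1/\varepsilon)})$ on $\mathbb S^2$ and a polynomial factor on every higher sphere. A polynomial loss persists for the one-sided objective used in robust fitting, even when the contamination is uniform noise.

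## 1 Introduction

Partial transport tolerates outliers by matching only part of two measures. Kolouri (2026) showed that on the circle the whole *profile*, the optimal cost as a function of the transported mass, can be computed in $O(N\log N)$ time. Averaging this profile over great circles gives the sliced spherical partial Wasserstein discrepancy $\mathrm{SSPW}$, which that paper uses to fit distributions to contaminated directional data.

The unsliced problem comes with a simple guarantee. If mass $1-\varepsilon$ can be transported for free between two probability measures, then they have that much mass in common, and their Wasserstein distance is at most $\pi\varepsilon$. After slicing we learn only that the projections overlap, possibly in a different way on each circle. Kolouri asks whether the injectivity of balanced spherical slicing has a counterpart in this setting. The answer determines how much of the robustness of partial transport the fast circular solver can bring to the sphere.

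**Contributions.** Injectivity fails at every transported fraction below one, and we determine the exponent of the failure. Starting from an explicit family of signed densities with positive slices (Section 3), we build measures with disjoint supports whose sliced profile vanishes on $[0,1-\varepsilon]$, while their true profile is at least $cs^2(\varepsilon^2/\log(1/\varepsilon))^{1/(d-1)}$ at every mass $s$ (Theorem 1). Conversely, for $d\ge4$,
$$W_1\le C\big(\varepsilon^{2/(d-1)}+\mathrm{SSPW}(1-\varepsilon)^{1/(d-1)}\big),$$
and neither exponent can be increased (Theorem 2 and Corollary 2). Section 5 treats Kolouri's training loss. For $d\ge4$ it can vanish at a model that is singular to the clean target and at distance $c\,\varepsilon^{1/d+1/(d-2)}$ from it.

## 2 Background

### 2.1 Sliced partial transport on the sphere

Fix $d\ge3$. Positive constants $c,C$, the constants in $\asymp$, and the meaning of "small" depend only on $d$. Let $\rho$ be geodesic distance and $u$ the uniform probability measure on $\mathbb S^{d-1}$. Densities and $L^p$ norms, on the sphere or the circle, refer to the uniform probability measure.

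For finite measures on either space, set
$$\mathrm{PW}(s;\mu,\nu)=\min\Big\{\int\rho\,d\gamma:\ \gamma\ge0\text{ has mass }s\text{ and marginals }\gamma_1\le\mu,\ \gamma_2\le\nu\Big\}.$$
This vanishes exactly when $\mu\wedge\nu$ has mass at least $s$, in which case we say that the measures *share* mass $s$. For probability measures, $\mathrm{PW}(1)=W_1$.

Let $\sigma$ be the uniform law on the set $V_{d,2}$ of $d\times2$ matrices with orthonormal columns, and let $P^U(x)=U^\top x/|U^\top x|\in\mathbb S^1$. Following Kolouri,
$$\mathrm{SSPW}(s;\mu,\nu)=\int\mathrm{PW}(s;P^U_\#\mu,P^U_\#\nu)\,d\sigma(U).$$
For $f\in L^1(u)$ we write $R_Uf$ for the density of $P^U_\#(fu)$ and call it a *slice* of $f$.

### 2.2 Recovering a measure from its slices

Bonet et al. (2023) introduced transport sliced along great circles. At full mass the slices determine the measure: Quellmalz et al. (2023) prove this on $\mathbb S^2$, and Kaetsu et al. (2026) deduce it in all dimensions from Goodey et al. (2011).

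The closest quantitative results are Euclidean and balanced. Carlier et al. (2025) bound $W_1$ by the sliced distance on a ball of $\mathbb R^n$ with the sharp exponent $1/n$; Bobkov and Götze (2024) treat the max-sliced distance; Niles-Weed and Shkrob (2026) obtain nearly sharp examples by superposing "pancakes" in many directions; and Zighem (2026) gives further sharp comparisons. Our examples also superpose thin pieces that few slices can see, and that idea belongs to this line of work.

**Why partial slicing is not balanced slicing.** A small transport cost on a slice implies no overlap at all, so our examples must control every slice in total variation. A great circle also contains a one-parameter family of directions, so it can see many pieces even when their directions are well separated. In the other direction, combining the balanced case of Theorem 2 with $\mathrm{SSPW}(1)\le\pi\varepsilon$ gives only half of the correct exponent.

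## 3 Structure of great-circle projections

### 3.1 Complex angular Gaussians: signed densities with positive slices

Let $\Omega=\mathbb C\setminus(-\infty,0]$ and use principal branches. For $z\in\Omega$ and $\xi\in\mathbb S^{d-1}$, define
$$F_z(t)=z^{(d-1)/2}\big(t^2+z(1-t^2)\big)^{-d/2},\qquad f_{z,\xi}(x)=F_z(\langle x,\xi\rangle).$$
For $z>0$ this is an angular central Gaussian density (Tyler, 1987).

Given $U$, let $a=|\xi-UU^\top\xi|$ be the distance from $\xi$ to the plane of $U$. Choose $v\in\mathbb S^1$ with $U^\top\xi=\sqrt{1-a^2}\,v$, and put $b=\langle y,v\rangle$ for $y\in\mathbb S^1$.

**Lemma 1** (Positive slices; proved in Appendix A). *For $z\in\Omega$ we have $\int f_{z,\xi}\,du=1$ and*
$$R_Uf_{z,\xi}(y)=p_w(b):=\frac{\sqrt w}{b^2+w(1-b^2)},\qquad w=a^2+z(1-a^2).$$
*Moreover $\operatorname{Re}p_w(b)>0$.*

As $z$ approaches the negative axis, $\operatorname{Re}f_{z,\xi}$ develops large values of both signs along two parallels. Every one of its slices remains a probability density.

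### 3.2 Bands: oscillations that few circles see

Let $\tau_k=k+2$ for $k=1,\dots,d$, and let $c_1(\cdot),\dots,c_d(\cdot)$ be the Lagrange basis polynomials for these nodes. For small $r>0$ and $\zeta\in\Omega$ with $|\zeta|\le2$, the *band* with pole $\xi$ is
$$g_\xi(x)=G(\langle x,\xi\rangle),\qquad G=\operatorname{Re}\Big[F_{r^2\zeta}-\sum_{k=1}^dc_k(\zeta)F_{r^2\tau_k}\Big].\tag{1}$$
It has mean zero because $\sum_kc_k=1$.

**Lemma 2** (Locality; proved in Appendix A). *Uniformly in $\zeta$, $\xi$, $U$ and $y$,*
$$R_Ug_\xi(y)\ge-C\Big(1+\frac ar\Big)^{-d}\frac{r}{r^2+b^2},\qquad\|R_Ug_\xi\|_1\le C\Big(1+\frac ar\Big)^{-d}.$$

A band is therefore essentially invisible unless the circle passes within $O(r)$ of its pole. The next lemma shows that transport on the sphere does see it. It is a partial-transport form of an interpolation inequality of Bogachev and Shaposhnikov (2015).

**Lemma 3** (Profile lower bound; proved in Appendix A). *Let $f\in C^1(\mathbb S^{d-1})$ be nonzero with mean zero, and suppose $\|\nabla f\|_1\le\|f\|_1/\delta$ for some $\delta\in(0,1]$. Then the probability measures $\mu_f^\pm=2f_\pm u/\|f\|_1$ satisfy $\mathrm{PW}(s;\mu_f^+,\mu_f^-)\ge c\,\delta s^2$ for all $s\in[0,1]$.*

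## 4 The resolution of the sliced profile

### 4.1 Disjoint supports, overlapping slices: the lower bound

**Theorem 1** (Blind pairs; proved in Appendix B). *For every small $\varepsilon>0$ there are probability measures $\mu,\nu$ on $\mathbb S^{d-1}$, with bounded densities and disjoint supports, such that:*

1. *$P^U_\#\mu$ and $P^U_\#\nu$ share mass $1-\varepsilon$ for every $U$, so $\mathrm{SSPW}(s;\mu,\nu)=0$ for all $s\le1-\varepsilon$;*
2. *for every $s\in[0,1]$,*
$$\mathrm{PW}(s;\mu,\nu)\ge c\,s^2\Big(\frac{\varepsilon^2}{\log(1/\varepsilon)}\Big)^{1/(d-1)}.$$

The construction adds about $\delta^{-(d-2)}\log(1/\delta)$ bands of width $\delta$, with random poles and signs. No great circle passes near more than logarithmically many poles, whereas the mass of the sum grows polynomially. Since the first conclusion holds on every circle, neither more slices nor optimised slices can help.

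For finitely supported measures almost every projection is injective on the support, so $\mathrm{SSPW}(s)$ and $\mathrm{PW}(s)$ vanish together. That statement has no quantitative form independent of the number of atoms.

**Corollary 1** (Equally weighted atoms; proved in Appendix B). *For every $s\in(0,1)$ there are measures $\mu_n,\nu_n$, each with $n$ atoms of weight $1/n$ and with all atoms distinct, such that $\mathrm{SSPW}(s;\mu_n,\nu_n)\to0$ while $\mathrm{PW}(s;\mu_n,\nu_n)$ has a positive limit.*

### 4.2 Inverting the slices: the exponent is optimal

Put $\omega(\varepsilon)=\varepsilon^{2/(d-1)}$ for $d\ge4$ and $\omega(\varepsilon)=\varepsilon\sqrt{\log(2/\varepsilon)}$ for $d=3$, with $\omega(0)=0$.

**Theorem 2** (Stability; proved in Appendix C). *For all probability measures $\mu,\nu$ on $\mathbb S^{d-1}$ and all $\varepsilon\in[0,1]$,*
$$W_1(\mu,\nu)\le C\Big(\omega(\varepsilon)+\mathrm{SSPW}(1-\varepsilon;\mu,\nu)^{1/(d-1)}\Big).$$

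This also covers unequal masses. If $\mu,\nu$ have masses in $[1-\varepsilon,1]$, normalising them can only decrease $\mathrm{SSPW}(1-\varepsilon)$, so the right side bounds the distance between the normalised measures.

**Corollary 2** (Both exponents are sharp; proved in Appendix C). *Let $\mathcal M(\varepsilon,\eta)$ be the supremum of $W_1(\mu,\nu)$ over probability measures with $\mathrm{SSPW}(1-\varepsilon;\mu,\nu)\le\eta$. For small $\varepsilon>0$ and small $\eta\ge0$,*
$$c\Big(\frac{\omega(\varepsilon)}{(\log(1/\varepsilon))^{1/(d-1)}}+\eta^{1/(d-1)}\Big)\le\mathcal M(\varepsilon,\eta)\le C\Big(\omega(\varepsilon)+\eta^{1/(d-1)}\Big).$$

## 5 Robust fitting: zero loss at the wrong model

Kolouri fits a model $\mu$ to a contaminated target $(1-\varepsilon)\nu+\varepsilon u$ by scaling the target by $1/(1-\varepsilon)$ and transporting all of the model. At the population level the loss is
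$$\mathcal L_\varepsilon(\mu;\nu)=\mathrm{SSPW}\Big(1;\ \mu,\ \nu+\frac{\varepsilon}{1-\varepsilon}u\Big).$$
The clean target has zero loss. Without slicing, every zero-loss model would lie within $O(\varepsilon)$ of it, both in total variation and in $W_1$.

Zero loss demands more than Theorem 1 supplies, since the excess of the model on each slice must now fit pointwise under the noise. This is where complex parameters enter. The positivity in Lemma 1 lets a band oscillate on a scale much finer than $r$ while the negative parts of its slices obey the same bound.

**Theorem 3** (Spurious global minimisers; proved in Appendix D). *Let $d\ge4$. For every small $\varepsilon>0$ there are mutually singular probability measures $\mu,\nu$ with continuous densities such that $\mathcal L_\varepsilon(\mu;\nu)=0$ and*
$$\mathrm{PW}(s;\mu,\nu)\ge c\,s^2\,\varepsilon^{\frac1d+\frac1{d-2}}\qquad\text{for all }s\in[0,1].$$
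*Conversely, for every $d\ge3$ and $\varepsilon\le\frac12$, $\mathcal L_\varepsilon(\mu;\nu)=0$ implies $W_1(\mu,\nu)\le C\omega(\varepsilon)$.*

On $\mathbb S^2$, where Kolouri's experiments take place, the unsliced $W_1$ guarantee thus survives up to a factor $O(\sqrt{\log(1/\varepsilon)})$. On $\mathbb S^3$ the error can already be of order $\varepsilon^{3/4}$.

## 6 Discussion

Letting each great circle discard its own $\varepsilon$-fraction limits the resolution of sliced partial transport to $\varepsilon^{2/(d-1)+o(1)}$, however the circular problems are solved.

Two gaps remain. The bounds of Corollary 2 differ by $(\log(1/\varepsilon))^{1/(d-1)}$. In Theorem 1 this factor comes from the number of poles near the worst great circle, a quantity related to the tube-occupancy problem of Carbery (2009). For the one-sided loss with $d\ge4$ we do not determine the exponent, and only place it between $2/(d-1)$ and $1/d+1/(d-2)$.

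Our constants are not tracked in $d$. Theorem 3 concerns global minimisers of the population loss and does not say which of them stochastic training selects.

## Appendix overview

Appendix A proves the three lemmas. Appendix B constructs the blind pairs, Appendix C proves the upper bound and its sharpness, and Appendix D treats the training loss.

We use one elementary fact throughout. For fixed $U$ and uniform $\xi$, the direction $v$ is uniform on $\mathbb S^1$ and independent of $a$, and $\Pr(a\le t)=t^{d-2}$ for $t\in[0,1]$. In particular,
$$\int(1+a/r)^{-d}\,du(\xi)\le Cr^{d-2}.\tag{2}$$

## A Slices of bands and the profile lower bound

**Proof of Lemma 1.** First let $z>0$, and let $X$ be a centred Gaussian vector with covariance $\Sigma=I+(z-1)\xi\xi^\top$. Integration along rays shows that $X/|X|$ has density
$$(\det\Sigma)^{-1/2}(x^\top\Sigma^{-1}x)^{-d/2}=f_{z,\xi}(x).$$
Its image under $P^U$ is the direction of $U^\top X$, a planar Gaussian with variance $w$ along $v$ and variance $1$ across $v$. The same formula in dimension two gives the density $p_w(b)$.

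For general $z\in\Omega$, the numbers $t^2+z(1-t^2)$, $w$ and $b^2+w(1-b^2)$ lie on the segment from $1$ to $z$, which is contained in $\Omega$. Both sides of the claimed identity, integrated against a continuous function on $\mathbb S^1$, are therefore holomorphic on $\Omega$. The identity theorem extends the formula, and the total mass $1$, to all of $\Omega$.

Finally, $1/p_w(b)=b^2w^{-1/2}+(1-b^2)w^{1/2}$ has positive real part, and hence so does $p_w(b)$. $\square$

**Proof of Lemma 2.** Let $K=2\sqrt{d+2}$, and take $r$ so small that $(d+2)r^2\le1$.

Suppose $a<Kr$. The first term of (1) has a positive slice by Lemma 1. For each other term, $w$ is real, $w\le1$ and $w\asymp r^2$. Since $b^2+w(1-b^2)\ge\max\{b^2,w\}$, that term has a slice of modulus at most $Cr/(r^2+b^2)$. This gives the pointwise bound.

Suppose $a\ge Kr$. On the disc $|z|\le a^2/2$ we have $\operatorname{Re}w\ge a^2/2$ and $|w|\le3a^2/2$. Thus $z\mapsto p_w(b)$ is holomorphic there and bounded by $Ca/(a^2+b^2)$. The points $r^2\zeta$ and $r^2\tau_k$ have modulus at most $(d+2)r^2\le a^2/4$. The combination in (1) annihilates the Taylor polynomial of degree $d-1$ at $0$, so Cauchy's estimate for the remainder gives
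$$|R_Ug_\xi(y)|\le C\Big(\frac ra\Big)^{2d}\frac a{a^2+b^2}\le C\Big(\frac ra\Big)^{2d-1}\frac r{r^2+b^2}.$$
This again gives the pointwise bound.

Since $R_Ug_\xi$ has mean zero, its $L^1$ norm is twice the integral of its negative part. The mean of $r/(r^2+\cos^2\theta)$ is at most $1$, which proves the second bound. $\square$

**Proof of Lemma 3.** For $0<h\le1$, let $T_h$ be the averaging operator with kernel proportional to $(h-\rho(x,y))_+$. It is self-adjoint, and $\varphi=T_h(\operatorname{sign}f)$ satisfies $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le C/h$.

A uniform point moved a fixed distance in a uniform direction is still uniform. Integrating $\nabla f$ along such geodesics gives $\|T_hf-f\|_1\le h\|\nabla f\|_1$. Hence
$$\int\varphi\,d(\mu_f^+-\mu_f^-)=\frac2{\|f\|_1}\int(\operatorname{sign}f)\,T_hf\,du\ge2-\frac{2h}\delta.$$
An optimal plan of mass $s$ leaves mass $1-s$ unmatched on each side, so the left side is at most $(C/h)\,\mathrm{PW}(s)+2(1-s)$. For $s>0$, take $h=s\delta/2$. $\square$

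## B Blind pairs

**Proof of Theorem 1.** Use bands with $\zeta=1$ and $r=\delta$, where the small number $\delta$ is chosen at the end.

*Step 1: one band.* Each parameter $z$ in (1) is positive and satisfies $t^2+z(1-t^2)\asymp t^2+\delta^2$. Therefore
$$|G(t)|+\delta|G'(t)|\le C\delta^{-1}(1+|t|/\delta)^{-d}.$$
Also $\delta G(0)=1-\sum_kc_k(1)\tau_k^{-1/2}$. This constant is nonzero by the Lagrange remainder formula, because $1$ is not a node and the $d$th derivative of $\tau^{-1/2}$ never vanishes. Thus $|G(t)|\ge c/\delta$ for $|t|\le c\delta$.

For uniform $\xi$, the law of $\langle x,\xi\rangle$ has a Lebesgue density that is bounded above, and bounded below near $0$. So for every $x$,
$$\mathbb E\,g_\xi(x)^2\asymp\delta^{-1},\qquad\mathbb E\,g_\xi(x)^4\le C\delta^{-3},\qquad\mathbb E\,|\nabla g_\xi(x)|^2\le C\delta^{-3}.\tag{3}$$

*Step 2: the sum is large.* Let $J=\lceil\delta^{-(d-2)}\log(1/\delta)\rceil$ and $V=J/\delta$. Draw independent uniform poles $\xi_j$ and signs $\epsilon_j$, and set
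$$f=\sum_{j=1}^J\epsilon_jg_{\xi_j}.$$
By (3) and $J\delta\ge1$, we have $\mathbb Ef(x)^2\asymp V$ and $\mathbb Ef(x)^4\le C(V^2+J\delta^{-3})\le CV^2$. Hölder's inequality gives $\mathbb E|f(x)|\ge c\sqrt V$.

Hence $\mathbb E\|f\|_1\ge c\sqrt V$, while $\mathbb E\|f\|_1^2\le CV$ and $\mathbb E\|\nabla f\|_1^2\le CV/\delta^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$,
$$\|f\|_1\ge c\sqrt V,\qquad\|\nabla f\|_1\le C\sqrt V/\delta.\tag{4}$$

*Step 3: every slice is small.* Let $S(U)=\sum_j(1+a_j(U)/\delta)^{-d}$, where $a_j(U)=|\xi_j-UU^\top\xi_j|$. For fixed $U$ the summands are independent and lie in $[0,1]$, so (2) gives
$$\mathbb Ee^{S(U)}\le e^{2\mathbb ES(U)}\le\delta^{-C}.$$
Take a $\delta$-net of $V_{d,2}$ in operator norm, of size at most $C\delta^{-2d}$. For a large enough constant $C'$, Markov's inequality and a union bound show that $S\le C'\log(1/\delta)$ on the net with probability at least $1-\delta$.

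Each $a_j$ is $2$-Lipschitz in $U$, so passing to a nearest net point changes $S$ by at most a factor $3^d$. By Lemma 2, with probability at least $1-\delta$,
$$\sup_U\|R_Uf\|_1\le C\log(1/\delta).\tag{5}$$

*Step 4: conclusion.* For small $\delta$, fix an $f$ satisfying (4) and (5). On every circle, the projections of $\mu_f^+$ and $\mu_f^-$ share all their mass except
$$\frac{\|R_Uf\|_1}{\|f\|_1}\le C\delta^{(d-1)/2}\sqrt{\log(1/\delta)}.$$
This is at most $\varepsilon/3$ for $\delta=c(\varepsilon^2/\log(1/\varepsilon))^{1/(d-1)}$. Lemma 3 and (4) give $\mathrm{PW}(s;\mu_f^+,\mu_f^-)\ge c\delta s^2$.

To separate the supports, let $\mu$ be $\mu_f^+$ conditioned on $\{f\ge\kappa\}$, and let $\nu$ be $\mu_f^-$ conditioned on $\{f\le-\kappa\}$. Choose $\kappa>0$ so that both events have probability at least $1-\varepsilon/3$. All projections then share mass $1-\varepsilon$. Since $\mu\le2\mu_f^+$ and $\nu\le2\mu_f^-$,
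$$\mathrm{PW}(s;\mu,\nu)\ge2\,\mathrm{PW}(s/2;\mu_f^+,\mu_f^-)\ge c\delta s^2.\qquad\square$$

**Proof of Corollary 1.** Apply Theorem 1 with a small $\varepsilon\le1-s$, and let $\mu_n,\nu_n$ be empirical measures of independent samples from $\mu,\nu$. Almost surely the atoms are distinct and the measures converge weakly. Each $P^U$ is continuous outside a $u$-null set, so all projections converge weakly too.

Gluing plans shows that $\mathrm{PW}(s;\cdot,\cdot)$ is $1$-Lipschitz for $W_1$ in each argument, hence weakly continuous. Thus $\mathrm{PW}(s;\mu_n,\nu_n)\to\mathrm{PW}(s;\mu,\nu)>0$, and $\mathrm{SSPW}(s;\mu_n,\nu_n)\to0$ by bounded convergence. $\square$

## C Stability

### C.1 The spectrum of slicing

The map $f\mapsto(R_Uf)\circ P^U$ is conditional expectation given $P^U$, an orthogonal projection of $L^2(u)$. Explicitly,
$$R_Uf(y)=\int f\big(|U^\top x|\,Uy+x-UU^\top x\big)\,du(x).\tag{6}$$
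Hence $R_U$ does not increase Lipschitz constants, and it sends polynomials of degree $n$ to trigonometric polynomials of degree at most $n$.

Let $Af=\int(R_Uf)\circ P^U\,d\sigma(U)$, so that $\langle Af,f\rangle=\int\|R_Uf\|_2^2\,d\sigma(U)$. This operator commutes with rotations, so it acts on the spherical harmonics of degree $\ell$ by a scalar $\lambda_\ell$. Its injectivity is due to Goodey et al. (2011), and Quellmalz et al. (2023) give the singular values of slicing for $d=3$. We derive the formula we need.

**Lemma 4** (Eigenvalues). *For $\ell\ge1$,*
$$\lambda_\ell=\frac{\ell(\ell+d-2)}{d-1}\,\beta_{\ell,d}^2\asymp\ell^{-(d-2)},\qquad\beta_{\ell,d}=\frac{\Gamma(d/2)\,\Gamma(\ell/2)}{2\,\Gamma((\ell+d)/2)}.$$

*Proof.* For $\operatorname{Re}\alpha>-1$, the operator with kernel $\langle x,\xi\rangle_+^\alpha$ has, on degree $\ell$, the classical eigenvalue
$$\frac{\Gamma(d/2)\,\Gamma(\alpha+1)}{2^{\alpha+1}\,\Gamma(1+(\alpha-\ell)/2)\,\Gamma((\alpha+\ell+d)/2)}.$$
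For $\alpha>\ell$ this follows from the Funk–Hecke and Rodrigues formulas, and in general by analytic continuation.

Let $B_d$ be the operator with kernel $\log|t|+\frac\pi2\operatorname{sign}t$, where $t=\langle x,\xi\rangle$. Evaluate the formula at $\alpha=0$ for odd $\ell$, and differentiate it there for even $\ell\ge2$. This shows that $B_d$ has eigenvalues $\pm\beta_{\ell,d}$. On the circle they are $\pm1/\ell$, so $\partial_\theta B_2$ is an $L^2$ isometry on functions of mean zero.

Let $Y$ be a harmonic of degree $\ell$ with $\|Y\|_2=1$. Because $\langle x,Uy\rangle=|U^\top x|\,\langle P^Ux,y\rangle$, the functions $y\mapsto(B_dY)(Uy)$ and $B_2R_UY$ differ by a constant. So $\|R_UY\|_2$ is the $L^2$ norm of the derivative of $B_dY$ along the great circle of $U$. Squaring and averaging over $U$ gives
$$\lambda_\ell=\frac{\|\nabla B_dY\|_2^2}{d-1}=\frac{\ell(\ell+d-2)}{d-1}\beta_{\ell,d}^2.$$
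Stirling's formula gives the order. $\square$

### C.2 Proof of Theorem 2

Let $\Pi_\ell$ be the projection onto harmonics of degree $\ell$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We use two standard facts (Dai and Xu, 2013, Chapters 2 and 4).

- **Jackson's estimate.** If $\varphi$ is $1$-Lipschitz and $L\ge1$ is an integer, then $\varphi_L=\sum_\ell\chi(\ell/L)\Pi_\ell\varphi$ satisfies $\|\varphi-\varphi_L\|_\infty\le C/L$.
- **Kogbetliantz's theorem.** The Cesàro means $\mathcal S_n$ of order $d-1$ of the harmonic expansion are positive operators. They preserve constants and commute with rotations, so they do not increase Lipschitz constants.

Write $\eta=\mathrm{SSPW}(1-\varepsilon;\mu,\nu)$, and let $\varphi$ be $1$-Lipschitz with mean zero. Put $m_0=0$, $m_\ell=\chi(\ell/L)/\lambda_\ell$ for $\ell\ge1$, and $\psi=\sum_\ell m_\ell\Pi_\ell\varphi$. Then $\varphi_L=A\psi$. This holds at every point, since $A\psi$ is continuous by dominated convergence.

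On each slice, split the projected measures into the parts matched by an optimal plan of mass $1-\varepsilon$ and the remainders. This gives
$$\int R_U\psi\;d(P^U_\#\mu-P^U_\#\nu)\le\operatorname{Lip}(\psi)\,\mathrm{PW}(1-\varepsilon;P^U_\#\mu,P^U_\#\nu)+2\varepsilon\|R_U\psi\|_\infty.$$
Averaging over $U$,
$$\int\varphi\,d(\mu-\nu)\le\frac CL+\eta\operatorname{Lip}(\psi)+2\varepsilon\int\|R_U\psi\|_\infty\,d\sigma(U).\tag{7}$$

*The Lipschitz term.* With $\Delta m_\ell=m_\ell-m_{\ell+1}$, summing by parts $d$ times gives
$$\psi=\sum_{n\ge0}(\Delta^dm_n)\binom{n+d-1}{d-1}\mathcal S_n\varphi.$$
By Lemma 4 and Stirling's formula, $1/\lambda_\ell$ extends holomorphically to $\operatorname{Re}\ell>1/2$ and is $O(|\ell|^{d-2})$ there. Cauchy's estimates and the product rule give $|\Delta^dm_n|\le C(1+n)^{-2}$, and these differences vanish for $n\ge2L$. Hence
$$\operatorname{Lip}(\psi)\le C\sum_{n<2L}(1+n)^{d-3}\le CL^{d-2}.\tag{8}$$

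*The supremum term.* Let $\psi_j$ be the part of $\psi$ with degrees in $D_j=[2^j,2^{j+1})$, and let $e_j^2=\sum_{\ell\in D_j}\ell^2\|\Pi_\ell\varphi\|_2^2$. Then $\sum_je_j^2\le\|\nabla\varphi\|_2^2\le1$.

The trigonometric polynomial $R_U\psi_j$ has degree below $2^{j+1}$, so $\|R_U\psi_j\|_\infty^2\le C2^j\|R_U\psi_j\|_2^2$. By Lemma 4,
$$\int\|R_U\psi_j\|_\infty^2\,d\sigma\le C2^j\sum_{\ell\in D_j}\lambda_\ell^{-1}\|\Pi_\ell\varphi\|_2^2\le C2^{j(d-3)}e_j^2.$$
Taking square roots and summing over $2^j\le2L$, with Cauchy–Schwarz,
$$\int\|R_U\psi\|_\infty\,d\sigma\le\begin{cases}CL^{(d-3)/2},&d\ge4,\\ C\sqrt{\log(2L)},&d=3.\end{cases}\tag{9}$$

*Choice of $L$.* Let $h=\varepsilon^{2/(d-1)}+\eta^{1/(d-1)}$. If $h>1$, the theorem follows from $W_1\le\pi$. If $h=0$, let $L\to\infty$ in (7). Otherwise take $L=\lfloor1/h\rfloor$. By (8) and (9), the right side of (7) is at most $C(\omega(\varepsilon)+\eta^{1/(d-1)})$. Kantorovich–Rubinstein duality completes the proof. $\square$

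### C.3 Proof of Corollary 2

The upper bound is Theorem 2. For $d\ge4$, the first term of the lower bound is Theorem 1. For $d=3$ that term has order $\varepsilon$, and it is attained by moving an $\varepsilon$-fraction of a point mass to its antipode.

Since $\mathrm{SSPW}(1-\varepsilon)\le\mathrm{SSPW}(1)$, it remains to find, for small $\delta$, a pair with $W_1\ge c\delta$ and $\mathrm{SSPW}(1)\le C\delta^{d-1}$. This is the spherical counterpart of the sharpness result of Carlier et al. (2025).

Fix $\xi$, and let $n$ be the least odd integer with $n\ge d$. Let $Z$ be a standard Gaussian vector in $\xi^\perp$, and let $\nu_j$ be the law of the direction of $j\delta\xi+Z$. The signed measure
$$\tau=2^{1-n}\sum_{k=0}^n(-1)^k\binom nk\nu_{n-2k}$$
is a difference $\mu-\nu$ of probability measures, and it changes sign under $x\mapsto-x$.

The map $T(x)=t/(\delta\sqrt{1-t^2})$, with $t=\langle x,\xi\rangle$, sends $\nu_j$ to the law of $j/|Z|$. These laws are linearly independent, since $|Z|/|j|$ has density proportional to $s^{d-2}e^{-j^2s^2/2}$. So $T_\#\tau$ is nonzero and independent of $\delta$. Fix a compactly supported Lipschitz $\phi$ with $\int\phi\,dT_\#\tau>0$. The function $\delta\,\phi\circ T$ is $C$-Lipschitz, so $W_1(\mu,\nu)\ge c\delta$.

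Each projection $\tau_U=P^U_\#\tau$ changes sign under a half-turn, so $\theta\mapsto\frac12\tau_U((\theta-\pi,\theta])$ is a primitive of it. The integral of the modulus of this primitive bounds the circular $W_1$ cost. Half-circles pull back to hemispheres $H_e=\{x:\langle x,e\rangle>0\}$, so
$$\mathrm{SSPW}(1;\mu,\nu)\le\pi\int|\tau(H_e)|\,du(e).$$
If $\vartheta=\rho(e,\xi)$, then $\nu_j(H_e)=\Phi(j\delta\cot\vartheta)$, where $\Phi$ is the normal distribution function. Thus $\tau(H_e)$ is a constant multiple of an $n$th finite difference of $\Phi$, and $|\tau(H_e)|\le C\min\{1,(\delta/\sin\vartheta)^n\}$. Since $n>d-1$, its integral is at most $C\delta^{d-1}$. $\square$

## D Spurious global minimisers

**Proof of Theorem 3.** Zero loss means that, for almost every $U$,
$$P^U_\#\mu\le P^U_\#\nu+\frac\varepsilon{1-\varepsilon}P^U_\#u.\tag{10}$$
The projections of $\mu$ and $\nu$ then share mass $1-2\varepsilon$, so the converse follows from Theorem 2.

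For the construction, let $d\ge4$, take $r$ small, and set
$$\delta=r^{d-1},\qquad\zeta=-1+i\delta/r,\qquad H=r^{-1}(r/\delta)^{d/2}.$$
Let $\xi_1,\dots,\xi_J$ be a maximal $r$-separated subset of a cap of radius $\pi/4$, so that $J\asymp r^{-(d-1)}=1/\delta$. For $I\subseteq\{1,\dots,J\}$ put $f_I=\sum_{j\in I}g_{\xi_j}$.

*Step 1: slices are bounded below.* Fix $U$ and $y$, and let $q=|\langle\xi,Uy\rangle|=\sqrt{1-a^2}\,|b|\le|b|$. Lemma 2 gives
$$R_Ug_\xi(y)\ge-\frac Cr\,\Lambda(\xi),\qquad\Lambda(\xi)=(1+a/r)^{-d}(1+q/r)^{-2}.$$
The part of $\int\Lambda\,du$ where $a\le1/2$ is at most $Cr^{d-2}\cdot r$, by (2) and the independence of $a$ and $v$. The rest is at most $Cr^d$.

Both $a$ and $q$ are $1$-Lipschitz in $\xi$, so $\Lambda$ varies by a bounded factor on each of the disjoint balls of radius $r/2$ about the poles. Hence $\sum_j\Lambda(\xi_j)\le Cr^{-(d-1)}\int\Lambda\,du\le C$, and
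$$R_Uf_I\ge-C/r\qquad\text{for every }U\text{ and }I.\tag{11}$$

*Step 2: one band.* Let $z=r^2\zeta=-r^2+ir\delta$ and $t_0=r/\sqrt{1+r^2}$. Then $F_z=z^{(d-1)/2}D^{-d/2}$, where
$$D(t)=(1+r^2)(t^2-t_0^2)+ir\delta(1-t^2),\qquad|D(t)|\asymp(|t|+r)\big(\big||t|-t_0\big|+\delta\big).$$
Since $|D'(t)|\le C|t|$,
$$|F_z(t)|+\delta|F_z'(t)|\le CH\Big(1+\frac{\big||t|-t_0\big|}\delta\Big)^{-d/2}.$$
The other terms of (1) have supremum $O(1/r)$, $L^1$ norm $O(1)$, and derivatives of $L^1$ norm $O(1/r)$. As $d/2>1$ and $H\delta\ge1$, we get $\|\nabla g_\xi\|_1\le CH$. Therefore
$$\|\nabla f_I\|_1\le CH/\delta\qquad\text{for every }I.\tag{12}$$

As $r\to0$ we have $rH\to\infty$ and $D(t_0+\delta s)/(r\delta)\to2s+i$, uniformly for $|s|\le1$. Thus, uniformly on that range,
$$G(t_0+\delta s)/H\longrightarrow\operatorname{Re}\big[e^{i\pi(d-1)/2}(2s+i)^{-d/2}\big].$$
The limit is not identically zero, because the argument of $2s+i$ is not constant. So $|G|\ge cH$ on an interval $Q\subseteq[t_0-\delta,t_0+\delta]$ of length $c\delta$.

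*Step 3: the bands cover a fixed part of the sphere.* We use the second-moment argument of Córdoba (1977). Let $E_j=\{x:\langle x,\xi_j\rangle\in Q\}$, so that $u(E_j)\asymp\delta$.

For $d\ge4$ the orthogonal projection of $u$ onto a plane has bounded Lebesgue density. In the plane of $\xi_i$ and $\xi_j$, the set $E_i\cap E_j$ projects into an intersection of two strips. Hence $u(E_i\cap E_j)\le C\delta^2/\rho(\xi_i,\xi_j)$ for $i\ne j$.

At most $C(t/r)^{d-1}$ poles lie within distance $t\ge r$ of $\xi_i$, so $\sum_{j\ne i}\rho(\xi_i,\xi_j)^{-1}\le CJ$. By Cauchy–Schwarz,
$$u\Big(\bigcup_jE_j\Big)\ge\frac{\big(\sum_ju(E_j)\big)^2}{\sum_{i,j}u(E_i\cap E_j)}\ge\frac{c\,(J\delta)^2}{J\delta+J^2\delta^2}\ge c.$$

*Step 4: conclusion.* Choose $I$ uniformly at random. At a point $x\in E_j$, toggling $j$ changes $f_I(x)$ by at least $cH$, so $\mathbb E|f_I(x)|\ge cH/2$. By Step 3, some $f=f_I$ has $\|f\|_1\ge cH$.

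Let $\nu=\mu_f^+$ and $\mu=\mu_f^-$. These are mutually singular and have continuous densities. By (11), every projection of $\nu-\mu$ has density at least
$$-\frac C{rH}=-Cr^{d(d-2)/2}.$$
Choose $r$ so that $Cr^{d(d-2)/2}=\varepsilon$. Then (10) holds for every $U$, so the loss is zero. Finally, (12) and Lemma 3 give $\mathrm{PW}(s;\mu,\nu)\ge c\delta s^2$, where
$$\delta=r^{d-1}\asymp\varepsilon^{\frac{2(d-1)}{d(d-2)}}=\varepsilon^{\frac1d+\frac1{d-2}}.\qquad\square$$
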